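# Stein Variational Gradient Descent: a critical noise level for the many-particle and long-time asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nüsken and Renger derived, partly formally, a large-deviation principle for the ergodic average of stochastic Stein variational gradient descent (SVGD). Their rate is one quarter of the Stein-Fisher information $I$, in the limit where first the number of particles $N$ and then the time $T$ tends to infinity. We multiply the noise variance by $\theta\ge0$, so that $\theta=1$ is their sampler and $\theta=0$ is deterministic SVGD, and determine when the corresponding rate $I/(4\theta)$ is correct for all joint limits $N,T\to\infty$. For almost every initial sample, this is the case if and only if $\theta\ge1/2$ or the dimension is one. After averaging over the sample, it is the case if and only if $\theta\ge1/2$. The threshold is the same for all targets and kernels considered. Below it, we compute the true rate at every Dirac mass. For all $\theta\ge0$, including deterministic SVGD, we also prove a nonasymptotic tail bound for the time average of $I$ with the optimal exponent.

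## 1 Introduction

Many tasks in Bayesian inference require samples from a target $\pi\propto e^{-V}\mathrm dx$ on $\mathbb R^d$. Variational inference treats this as an optimisation problem, whereas Markov chain Monte Carlo averages an ergodic process over time. SVGD has a version of each kind, and the two differ only by a noise term. This article studies how the probability of a large sampling error depends on the strength of that noise.

### 1.1 Stein Variational Gradient Descent

For a positive definite kernel $k$ and a *noise level* $\theta\ge0$, let $\bar X_t=(X^1_t,\dots,X^N_t)$ solve
$$
\mathrm dX^i_t=\frac1N\sum_{j=1}^N\big[-k(X^i_t,X^j_t)\nabla V(X^j_t)+\nabla_2k(X^i_t,X^j_t)\big]\mathrm dt+\sum_{j=1}^N\sqrt{2\theta\mathcal K(\bar X_t)}_{ij}\,\mathrm dW^j_t,\tag{1.1}
$$
where $\mathcal K_{ij}(\bar x)=N^{-1}k(x_i,x_j)\mathrm{Id}$. The case $\theta=0$ is the method of Liu and Wang [17]. The case $\theta=1$, due to Gallego and Ríos Insua [12], preserves $\bar\pi=\pi^{\otimes N}$. The empirical measure and its ergodic average are
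$$
\rho_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\qquad\bar\rho_T=\frac1T\int_0^T\rho_t\,\mathrm dt .
$$

Let $I$ be the Stein-Fisher information, that is, the squared kernelised Stein discrepancy from $\pi$. For $\theta=1$, the long-time result of Nüsken and Renger [20, Theorem 6.1 and Corollary 6.2] reads
$$
P(\bar\rho_T\approx\rho)\sim\exp\Big(-\frac{NT}{4\theta}I(\rho)\Big),\tag{1.2}
$$
as first $N\to\infty$ and then $T\to\infty$. Their finite-time rate functional scales as $1/\theta$, so their argument predicts (1.2) for every $\theta>0$.

### 1.2 A critical noise level

In practice $T$ may be very large compared with $N$, so it matters whether (1.2) depends on the order of limits. We draw the initial positions independently. We then either fix them (the *quenched* setting, which gives deterministic initial data as in [20]) or average over them (the *annealed* setting).

**Informal Result 1.1** (Theorems 4.1 and 5.1). *As $N,T\to\infty$, the validity of (1.2) is as follows.*

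| | $\theta\ge\frac12$ | $0<\theta<\frac12$ |
|---|---|---|
| annealed | holds for all joint limits | fails for all joint limits |
| quenched, $d=1$ | holds for all joint limits | holds for all joint limits |
| quenched, $d\ge2$ | holds for all joint limits | holds if $T=o(\log N)$, fails if $T$ grows fast enough |

*In the failing regimes, the true rate at a Dirac mass is*
$$
\frac1{4\theta}\big(I(\delta_z)-(1-2\theta)^2p\,\sigma\big).
$$
*Here $\sigma>0$ is the curvature of the kernel, and $p=d$ (annealed) or $p=d-1$ (quenched).*

A heuristic explains the value $1/2$. A tight cluster of particles expands at rate $\sigma$ in each direction. Slowing the expansion to rate $a\ge0$ by means of the noise costs $NT(\sigma-a)^2/(4\theta\sigma)$. Starting from a width $e^{-aT}$ costs $NTa$. The optimal choice is $a=(1-2\theta)_+\sigma$. From fixed initial positions, the particles cannot be brought so close to a point at negligible cost. They can be brought so close to a curve, which leaves $d-1$ directions.

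### 1.3 Speed of convergence and deterministic SVGD

The rate in (1.2) diverges as $\theta\to0$. The true annealed exponent stays bounded. Put
$$
c(\theta)=\begin{cases}1-\theta,&0\le\theta\le1/2,\\ 1/(4\theta),&\theta\ge1/2.\end{cases}
$$

**Informal Result 1.2** (Theorem 6.1). *For all $\theta\ge0$, $N$ and $T$, the annealed probability that $T^{-1}\int_0^TI(\rho_t)\,\mathrm dt\ge r$ is at most $\exp(-c(\theta)rNT+C(N+T))$. For $0<r<d\sigma$, the exponent $c(\theta)r$ is exact along every joint limit.*

The case $\theta=0$ gives a connection between deterministic SVGD and large deviations, a topic left open in [20, Example 6.3].

#### Previous work

The mean field limit of SVGD is treated in [19], and ergodicity for $\theta=1$ in [7]. The closest work is [20]. It considers $\theta=1$ and the iterated limit, and its finite-time large-deviation principle is stated as formal.

For $\theta=0$, Banerjee, Balasubramanian and Ghosal [2] bound the expected time average of $I$ by $C(1/N+1/T)$. See [1, 18, 21] for further developments. We use their divergence identity for the $N$-particle drift in Lemma 3.1.

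Large deviations in combined limits are known for exclusion processes [4], for small-noise diffusions [5], and for mean field diffusions with independent noises [6, 8]. In particular, Dupuis and Rousset [8] obtain a principle that is uniform in the relative speed of $N$ and $T$ and in the initial data. These results do not cover the correlated noise in (1.1), for which we show that both kinds of uniformity can fail.

We also borrow several classical ideas:

- the theory of isotropic Brownian flows [3, 16];
- tilting to a new stationary process, as in Donsker-Varadhan theory;
- the approximation of entropy by logarithmic spacings [22];
- the relation between escape rates and unstable exponents [14, 23].

#### Our contributions and outline of the article

- We prove (1.2) for joint limits and find its exact range of validity in $\theta$ and $d$. No invariant measure of (1.1) needs to be known.
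- Below the threshold, we identify the rate at Dirac masses and bound it on both sides elsewhere.
- We obtain optimal tail exponents at every noise level, including zero.

Section 2 fixes the setting, and Section 3 proves the inequality behind most of the upper bounds. Sections 4 and 5 establish Informal Result 1.1, and Section 6 establishes Informal Result 1.2. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Notation and general assumptions

We write $\mathcal P_q$ for the probability measures with finite $q$-th moment and $\mathsf W_q$ for the Wasserstein distance. The set of configurations $\bar x=(x_1,\dots,x_N)$ of distinct points is $\mathcal D_N$, and $\rho_{\bar x}=N^{-1}\sum_i\delta_{x_i}$. Constants $c,C>0$ may change from line to line and never depend on $N$ or $T$. Throughout,
$$
\beta=(1-2\theta)_+,\qquad\varepsilon=\sqrt{2\theta/N}.
$$
For $\theta>0$ we then have $c(\theta)=(1-\beta^2)/(4\theta)$.

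**Assumption 1.** $V\in C^3(\mathbb R^d)$, $\|\nabla^2V\|\le L$, and $\int e^{-V}\mathrm dx<\infty$.

Taylor's formula and Jensen's inequality give $e^{-V(x)}\le C\int_{|y-x|\le1}e^{-V(y)}\mathrm dy$. Hence $x\mapsto\sup_{|y-x|\le1}e^{-V(y)}$ is integrable, and $V$ tends to infinity and has a minimiser $z_*$. We normalise $V(z_*)=0$, so that $|\nabla V|^2\le2LV$.

**Assumption 2.** The initial law $\mu$ has a continuous positive density with $\mu(x)\le C_0\min\{\pi(x),e^{-c_0|x|^2}\}$ for some $c_0,C_0>0$.

Every sufficiently narrow Gaussian qualifies. Let $x_1,x_2,\dots$ be independent with law $\mu$. The quenched law $P_{\bar x}$ is that of (1.1) started at $\bar x=(x_1,\dots,x_N)$. The annealed law is $\mathbb P=\int P_{\bar x}\,\mu^{\otimes N}(\mathrm d\bar x)$. "Almost every sample" refers to the sequence $(x_i)$.

### 2.2 Assumptions on kernels

**Assumption 3.** $k(x,y)=\kappa(x-y)$ with $\kappa(x)=\int e^{\mathrm i\omega\cdot x}\hat\kappa(\omega)\,\mathrm d\omega$, where $\hat\kappa$ is a positive radial probability density with finite fourth moment.

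Examples are the Gaussian kernel, the inverse multiquadric kernels, and the Matérn kernels of order greater than two. The function $\kappa$ is $C^4$, and its derivatives up to order four vanish at infinity. Moreover,
$$
\kappa(0)=1,\qquad\nabla\kappa(0)=0,\qquad\nabla^2\kappa(0)=-\sigma\,\mathrm{Id}\quad\text{with }\sigma>0 .
$$
Assumptions 1-3 are in force from now on.

### 2.3 Reproducing kernel Hilbert spaces

Let $\mathcal H=\mathcal H_k^d$ be the space of vector fields whose components lie in the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. It embeds continuously in $C_b^2$. For a matrix $M$, the functional $v\mapsto\operatorname{tr}(M\nabla v(z))$ has squared norm $\sigma|M|_F^2$, where $|\cdot|_F$ is the Frobenius norm.

Put $\xi_y=-k(\cdot,y)\nabla V(y)+\nabla_2k(\cdot,y)$. Then $\langle\xi_y,v\rangle=\nabla\cdot v(y)-\nabla V(y)\cdot v(y)$, and
$$
\|\xi_y\|^2=|\nabla V(y)|^2+d\sigma,\qquad\|\xi_x-\xi_y\|\le C(1+|\nabla V(x)|)\,|x-y|.\tag{2.1}
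$$
For $\rho\in\mathcal P_1$ define
$$
\phi_\rho=\int\xi_y\,\rho(\mathrm dy),\qquad I(\rho)=\|\phi_\rho\|^2 .
$$
For regular $\rho$, integration by parts shows that $I$ is the functional $I^k_{\mathrm{Stein}}$ of [20]. We abbreviate $\phi_{\bar x}=\phi_{\rho_{\bar x}}$ and $\phi_t=\phi_{\rho_t}$. The following facts are standard; compare [13].

**Lemma 2.1.** *The map $\rho\mapsto\phi_\rho$ is continuous on $(\mathcal P_1,\mathsf W_1)$, the functional $I$ is convex, and $I(\rho)=0$ implies $\rho=\pi$.*

*Proof.* Continuity holds because $y\mapsto\xi_y$ is continuous with linear growth. Convexity holds because $\phi_\rho$ is linear in $\rho$. Finally,
$$
I(\rho)=\int\Big|\int e^{\mathrm i\omega\cdot y}(\mathrm i\omega-\nabla V(y))\,\rho(\mathrm dy)\Big|^2\hat\kappa(\omega)\,\mathrm d\omega .
$$
If this vanishes, then $\nabla\rho+\rho\nabla V=0$ in the sense of distributions, so $e^V\rho$ is constant. ∎

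### 2.4 The particle system as a stochastic flow

Let $W=\sum_ne_nW^n$ be a cylindrical Brownian motion on $\mathcal H$, where $(e_n)$ is an orthonormal basis. Since $\sum_ne_n(x)e_n(y)^\top=k(x,y)\mathrm{Id}$, we can realise (1.1) as
$$
\mathrm dX^i_t=\mathrm dZ_t(X^i_t),\qquad\mathrm dZ_t=\phi_t\,\mathrm dt+\varepsilon\,\mathrm dW_t .\tag{2.2}
$$
The coefficients are locally Lipschitz with linear growth, so this system is well posed.

We use the following flow theorem [16, Section 4.6]. If an Itô equation has $C_b^2$ drift and $C_b^2$ Hilbert-Schmidt-valued diffusion coefficient, then it generates a continuous flow of $C^1$ diffeomorphisms. The derivative of the flow is jointly continuous and solves the linearised equation.

For $\theta>0$, let $Q$ be a measure under which $Z=\varepsilon W$. Let $\psi_{s,t}$ be the flow of $\mathrm d\psi=\mathrm dZ(\psi)$ on $\mathbb R^d$, and put $\psi_t=\psi_{0,t}$ and $X^i_t=\psi_t(x_i)$. For an adapted $\mathcal H$-valued process $u$, define on $[0,T]$
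$$
\frac{\mathrm dQ^u}{\mathrm dQ}=\exp\Big(\frac N{2\theta}\int_0^T\langle u_t,\mathrm dZ_t\rangle-\frac N{4\theta}\int_0^T\|u_t\|^2\,\mathrm dt\Big).\tag{2.3}
$$
Our processes $u$ are either bounded, or locally Lipschitz functions of $\bar X_t$ with linear growth. By Girsanov's theorem and non-explosion, $Q^u$ is then a probability measure under which $\mathrm dZ=u\,\mathrm dt+\varepsilon\,\mathrm dW$ for a new cylindrical Brownian motion $W$. In particular $P_{\bar x}=Q^\phi$, and distinct particles never collide.

## 3 An exponential energy-dissipation inequality

For $S\in C^3(\mathcal D_N)$ set
$$
h_S(\bar x)=\frac1N\sum_ik(\cdot,x_i)\nabla_iS(\bar x)\in\mathcal H,\qquad\Delta_kS=\frac1N\sum_{i,j}k(x_i,x_j)\,\nabla_i\cdot\nabla_jS .
$$
Itô's formula becomes
$$
\mathrm dS(\bar X_t)=N\langle h_S(\bar X_t),\mathrm dZ_t\rangle+\theta\,\Delta_kS(\bar X_t)\,\mathrm dt .\tag{3.1}
$$
Put $\Lambda=\Delta V+d\sigma$, so that $|\Lambda|\le C_*:=d(L+\sigma)$. The next lemma is proved in Appendix A.

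**Lemma 3.1** (Jacobians).

*(a) Let $\theta>0$ and $J_t(y)=\det D\psi_t(y)\,\pi(\psi_t(y))/\pi(y)$. Then $\int J_t\,\mathrm d\pi=1$, and*
$$
\log J_t(y)=\int_0^t\langle\xi_{\psi_s(y)},\mathrm dZ_s\rangle-\frac\theta N\int_0^t\Lambda(\psi_s(y))\,\mathrm ds .
$$

*(b) Let $\theta\ge0$, and let $\chi\in C_c^\infty(\mathcal D_N)$ equal one near a compact set $K$. Let $\Psi$ be the flow on $\mathbb R^{dN}$ of (2.2) with $\phi$ replaced by $u=\beta\chi\,(\phi+h_S)$. Put $\mathcal J(\bar x)=\det D\Psi_T(\bar x)\,\bar\pi(\Psi_T(\bar x))/\bar\pi(\bar x)$. Then $\int\mathcal J\,\mathrm d\bar\pi=1$. On the event that $\bar X_t=\Psi_t(\bar x)$ stays in $K$ up to time $T$,*
$$
\log\mathcal J(\bar x)=N\int_0^T\langle\phi_t,\mathrm dZ_t\rangle+\int_0^T\Big(\beta\Delta_kS(\bar X_t)-(\beta+\theta)\int\Lambda\,\mathrm d\rho_t\Big)\mathrm dt .
$$

**Proposition 3.2.** *Let $\theta>0$ and $A\ge0$. Let $S\in C^3(\mathcal D_N)$ satisfy $S\ge0$ and $\Delta_kS\ge-A$, and put*
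$$
F_S(\bar x)=I(\rho_{\bar x})-\beta^2\|\phi_{\bar x}+h_S(\bar x)\|^2 .
$$
*Then*
$$
\int e^{-\beta S(\bar x)/(2\theta)}\,E_{\bar x}\exp\Big(\frac N{4\theta}\int_0^TF_S(\bar X_t)\,\mathrm dt\Big)\,\bar\pi(\mathrm d\bar x)\le e^{(C_*+A)T}.\tag{3.2}
$$
*Moreover, for every $\theta\ge0$,*
$$
\int E_{\bar x}\exp\Big(c(\theta)N\int_0^TI(\rho_t)\,\mathrm dt\Big)\,\bar\pi(\mathrm d\bar x)\le e^{C_*T}.\tag{3.3}
$$

*Proof.* Let $\lambda=\min\{1,1/(2\theta)\}$. Then $1-\beta=2\theta\lambda$, $\lambda\beta=\beta$ and $\lambda(\beta+\theta)\le1$.

Take $K$ and $u$ as in Lemma 3.1(b), and let $\Omega_K$ be the event that $\bar X$ stays in $K$ up to time $T$. By (2.3),
$$
E_{\bar x}\Big[1_{\Omega_K}\exp\Big(\frac N{4\theta}\int_0^TF_S\,\mathrm dt\Big)\Big]=E^{Q^u}\Big[1_{\Omega_K}\exp\Big(\frac N{2\theta}\int_0^T\langle\phi_t-u_t,\mathrm dZ_t\rangle\Big)\Big].
$$
By uniqueness in law, we may compute the right side for all $\bar x$ with the single flow $\Psi$. On $\Omega_K$ we have $\phi-u=(1-\beta)\phi-\beta h_S$. By (3.1) and Lemma 3.1(b), the exponent on the right therefore equals
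$$
\lambda\log\mathcal J(\bar x)+\frac\beta{2\theta}\big(S(\bar x)-S(\bar X_T)\big)-\frac\beta2\int_0^T\Delta_kS\,\mathrm dt+\lambda(\beta+\theta)\int_0^T\!\!\int\Lambda\,\mathrm d\rho_t\,\mathrm dt .
$$
This is at most $\lambda\log\mathcal J(\bar x)+\beta S(\bar x)/(2\theta)+(A+C_*)T$. Since $\lambda\le1$, Jensen's inequality gives $\int\mathcal J^\lambda\mathrm d\bar\pi\le1$. Letting $K$ increase to $\mathcal D_N$ proves (3.2).

For $\theta>0$, (3.3) is the case $S=0$. For $\theta=0$, Lemma 3.1(b) with $S=0$ gives directly $N\int_0^TI(\rho_t)\,\mathrm dt\le\log\mathcal J+C_*T$ on $\Omega_K$, and we conclude in the same way. ∎

**Corollary 3.3.** *Let $\theta>0$. Suppose that $S_N$ satisfies the hypotheses of Proposition 3.2 and $F_{S_N}\ge-A$, with $A$ independent of $N$. Then, for almost every sample, all large $N$ and all $T>0$,*
$$
E_{\bar x}\exp\Big(\frac N{4\theta}\int_0^TF_{S_N}(\bar X_t)\,\mathrm dt\Big)\le\exp\big(C(N+T+S_N(\bar x))\big).
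$$

*Proof.* We have $\mu^{\otimes N}\le C_0^N\bar\pi$. So for integer $T$, the integrand in (3.2) exceeds $C_0^Ne^{(C_*+A)T}e^{N+T}$ with $\mu^{\otimes N}$-probability at most $e^{-N-T}$. Sum over $N$ and $T$ and apply the Borel-Cantelli lemma. Rounding a general $T$ up costs a factor $e^{CN}$. ∎

To construct test functions $S$, fix a smooth nondecreasing $\ell:(0,\infty)\to(-\infty,0]$ with $\ell(s)=\log s$ for $s\le1/2$ and $\ell(s)=0$ for $s\ge1$. We have $1-\kappa(x)\le\sigma|x|^2/2$ and $|\Delta\ell(|x|)|\le C|x|^{-2}$. Hence, for $i\ne j$ and $f\in C^3(\mathbb R^d)$,
$$
\big|\Delta_k\,\ell(|x_i-x_j|)\big|\le C/N,\qquad|\Delta_kf(x_i)|\le\|\Delta f\|_\infty/N.\tag{3.4}
$$

## 4 Large deviations corresponding to the joint limit

Let $\theta>0$ and $T=T_N\to\infty$. We say that *(1.2) holds along $(T_N)$* under $P$ if, for every Borel set $\mathcal A\subset(\mathcal P_1,\mathsf W_1)$,
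$$
-\inf_{\mathcal A^\circ}\frac I{4\theta}\le\liminf_{N\to\infty}\frac{\log P(\bar\rho_T\in\mathcal A)}{NT}\le\limsup_{N\to\infty}\frac{\log P(\bar\rho_T\in\mathcal A)}{NT}\le-\inf_{\overline{\mathcal A}}\frac I{4\theta}.
$$
Compactness of the level sets of $I$ is not part of this definition.

**Theorem 4.1** (Critical noise level). *Let $\theta>0$.*

*(a) For any $T_N\to\infty$, (1.2) holds along $(T_N)$ under $\mathbb P$ if and only if $\theta\ge1/2$.*

*For almost every sample, the following statements are true under $P_{\bar x}$.*

*(b) Principle (1.2) holds along every $T_N\to\infty$ if and only if $\theta\ge1/2$ or $d=1$.*

*(c) Whatever the values of $\theta$ and $d$, (1.2) holds along every $T_N\to\infty$ with $T_N=o(\log N)$.*

This section proves the positive statements, and Section 5 proves the negative ones. The lower bound is valid at every noise level.

**Lemma 4.2** (Lower bound). *For almost every sample, all $T_N\to\infty$, all $\nu\in\mathcal P_1$ and all $\delta>0$,*
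$$
\liminf_{N\to\infty}\frac1{NT}\log P_{\bar x}\big(\mathsf W_1(\bar\rho_T,\nu)<\delta\big)\ge-\frac{I(\nu)}{4\theta}.
$$
*The same bound holds under $\mathbb P$.*

*Proof.* Since $I$ is continuous, it suffices to treat a countable dense set of measures $\nu$. We may thus fix a smooth positive density $\nu$ that is proportional to $e^{-c_0|x|^2}$ outside a compact set. Then $-\log\nu$ satisfies Assumption 1, and $\mu\le C\nu$. Define $\phi^\nu$ and $I^\nu$ with $\nu$ as the target.

Let $\tilde P_{\bar x}=Q^u$ with $u_t=\theta\phi^\nu_{\rho_t}$. This is the system with target $\nu$ and noise level one, run at speed $\theta$. Its generator is $\theta\bar\nu^{-1}\nabla\cdot(\bar\nu\mathcal K\nabla)$ with $\bar\nu=\nu^{\otimes N}$, so $\bar\nu$ is invariant ([7, 12]; see also [9, Theorem 4.9.17]). Corollary 3.3 for this system, with $S_N=0$, shows that for almost every sample
$$
\frac1T\int_0^TI^\nu(\rho_t)\,\mathrm dt\to0\quad\text{in }\tilde P_{\bar x}\text{-probability}.\tag{4.1}
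$$

Put $m(\rho)=\frac{c_0}2\int|x|^2\mathrm d\rho$, so that $\int e^{Nm(\rho_{\bar x})}\bar\nu(\mathrm d\bar x)=C^N$. The maximal ergodic inequality and $\mu\le C\nu$ give, for a large constant $K$,
$$
\int\tilde P_{\bar x}\Big(\sup_{T>0}\frac1T\int_0^Te^{Nm(\rho_t)}\mathrm dt>K^N\Big)\mu^{\otimes N}(\mathrm d\bar x)\le2^{-N}.
$$
These bounds are summable. By Jensen's inequality, for almost every sample,
$$
\tilde P_{\bar x}\Big(\sup_{T>0}\frac1T\int_0^Te^{m(\rho_t)}\mathrm dt\le K\Big)\to1.\tag{4.2}
$$

Let $G$ be continuous on $\mathcal P_1$ with $|G|\le C(1+m)$. For each $\eta>0$ there is $A_\eta$ such that
$$
|G(\rho)-G(\nu)|\le\eta\,e^{m(\rho)}+A_\eta I^\nu(\rho).
$$
Indeed, the first term suffices outside a set $\{m\le R\}$, which is compact in $\mathcal P_1$. On the part of this set where $|G-G(\nu)|\ge\eta$, Lemma 2.1 bounds $I^\nu$ away from zero. Together with (4.1) and (4.2), this gives $T^{-1}\int_0^TG(\rho_t)\,\mathrm dt\to G(\nu)$ in probability.

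Taking $G=\mathsf W_1(\cdot,\nu)$ shows that $\bar\rho_T\to\nu$ in probability. Taking $G(\rho)=\|\phi_\rho-\theta\phi^\nu_\rho\|^2$ shows that $T^{-1}\int_0^T\|\phi_t-u_t\|^2\mathrm dt\to I(\nu)$. Under $\tilde P_{\bar x}$,
$$
\log\frac{\mathrm dP_{\bar x}}{\mathrm d\tilde P_{\bar x}}=\frac1\varepsilon\int_0^T\langle\phi_t-u_t,\mathrm dW_t\rangle-\frac N{4\theta}\int_0^T\|\phi_t-u_t\|^2\,\mathrm dt .
$$
The martingale has quadratic variation $O(NT)$ in probability, so it is $o(NT)$ in probability. Thus, with $\tilde P_{\bar x}$-probability tending to one, $\mathsf W_1(\bar\rho_T,\nu)<\delta$ and the density is at least $\exp(-NT(I(\nu)/(4\theta)+\eta))$. This proves the quenched bound. The annealed bound follows by Fatou's lemma. ∎

In one dimension, a discrete entropy removes the term containing $\beta$ from $F_S$.

**Lemma 4.3** (Dimension one). *Let $d=1$. There are functions $S_N$ as in Corollary 3.3 such that $\sup_{\mathcal D_N}\|\phi+h_{S_N}\|\to0$, and $S_N(\bar x)=O(N)$ for almost every sample.*

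*Proof.* Relabel the points so that $x_1<\dots<x_N$. Put $g_i=x_{i+1}-x_i$ and $g_N=\infty$, and set
$$
S_N=\sum_{i\le N}V(x_i)-\sum_{i<N}\big(\ell(g_i)+\log N\big)+C_1N .
$$
By (3.4), $|\Delta_kS_N|\le C$. From $\log s\le s$ and $e^{\ell(s)}\le2\min\{s,1\}$ we obtain
$$
\ell(g_i)+\log N-V(x_i)\le2N\int_{x_i}^{x_{i+1}}\sup_{|y-x|\le1}e^{-V(y)}\,\mathrm dx .
$$
Hence $S_N\ge0$ for a suitable constant $C_1$.

For $v\in\mathcal H$, the terms containing $V'$ cancel, and
$$
N\langle\phi+h_{S_N},v\rangle=v'(x_N)+\sum_{i<N}\big[v'(x_i)-\ell'(g_i)(v(x_{i+1})-v(x_i))\big].
$$
The $i$-th term is bounded by $C\min\{g_i,1\}\sup_{[x_i,x_i+1]}(|v'|+|v''|)$. The weights $\min\{g_i,1\}$ of the points in one cell $[m,m+1)$, $m\in\mathbb Z$, sum to at most two.

It therefore remains to bound $\sum_m|v^{(l)}(y_m)|$ for $l=1,2$, where $y_m\in[m,m+2]$ and $m$ runs over at most $N$ distinct integers. By the reproducing property, for every $R\ge1$,
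$$
\Big(\sum_m|v^{(l)}(y_m)|\Big)^2\le\|v\|^2\sum_{m,m'}|\kappa^{(2l)}(y_m-y_{m'})|\le\|v\|^2\Big(CNR+N^2\sup_{|x|\ge R}|\kappa^{(2l)}(x)|\Big).
$$
Choosing $R=\sqrt N$ proves the uniform convergence.

Finally, $\sum_iV(x_i)=O(N)$ by the law of large numbers. Since $\mu$ is bounded, $e^{\ell(g_i)}\ge c\,u_i$, where the $u_i=\mu([x_i,x_{i+1}])$ are uniform spacings. The Dirichlet integral gives
$$
E\prod_{i<N}(Nu_i)^{-1/2}=N^{-(N-1)/2}\,\frac{N!\,\Gamma(1/2)^{N-1}}{\Gamma((N+3)/2)}\le C^N .
$$
Markov's inequality and the Borel-Cantelli lemma yield $S_N(\bar x)=O(N)$. ∎

For short horizons, the entropy of the transported initial law plays the same role in any dimension.

**Lemma 4.4** (Short horizons). *For almost every sample, all $T_N\to\infty$ with $T_N=o(\log N)$, and all $r>0$,*
$$
\limsup_{N\to\infty}\frac1{NT}\log P_{\bar x}\Big(\int_0^TI(\rho_t)\,\mathrm dt\ge rT\Big)\le-\frac r{4\theta}.\tag{4.3}
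$$

*Proof.* Let $\tilde\phi_t=\int\xi_{\psi_t(y)}\,\mu(\mathrm dy)$. By Jensen's inequality, $\int\log J_t\,\mathrm d\mu\le\log C_0$. Lemma 3.1(a) and the stochastic Fubini theorem under $Q$ give
$$
\int_0^t\langle\tilde\phi_s,\mathrm dZ_s\rangle\le\log C_0+\theta C_*t/N .
$$
Under $P_{\bar x}$, let $\mathcal E$ be the stochastic exponential of $-\varepsilon^{-1}\int\langle\tilde\phi,\mathrm dW\rangle$. Substituting $\varepsilon\,\mathrm dW=\mathrm dZ-\phi\,\mathrm dt$, we find for $t\le T$ that
$$
\log\mathcal E_t\ge-C(N+T)+\frac N{4\theta}\int_0^t\big(I(\rho_s)-\|\tilde\phi_s-\phi_s\|^2\big)\,\mathrm ds .\tag{4.4}
$$

Let $\Gamma$ be a $\mathsf W_2$-optimal coupling of $\rho_{\bar x}$ and $\mu$. Put
$$
M_t=1+\int|x|^2\,\mathrm d\rho_t,\qquad D_t=\frac1N+\int|\psi_t(x)-\psi_t(y)|^2\,\Gamma(\mathrm dx,\mathrm dy).
$$
By (2.1), $\|\tilde\phi_t-\phi_t\|^2\le CM_tD_t$. Since $\mu$ has all moments, [10, Theorem 2] provides $\alpha\in(0,1/4)$ for which the probabilities of $\mathsf W_2^2(\rho_{\bar x},\mu)>N^{-4\alpha}$ are summable. Thus $M_0D_0\le N^{-3\alpha}$ eventually, for almost every sample.

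We have $|v(x)|\le\|v\|$, $|v(x)-v(y)|\le C\|v\||x-y|$ and $1-\kappa(x)\le\sigma|x|^2/2$. Itô's formula and the concavity of the logarithm therefore give
$$
\mathrm d\log(M_tD_t)\le\langle b_t,\mathrm dZ_t\rangle+C\,\mathrm dt
$$
for an adapted process $b$ with $\|b_t\|\le C$.

Let $\tau$ be the minimum of $T$ and the first time at which $\int_0^tI(\rho_s)\,\mathrm ds=rT$. Up to time $\tau$, the drift in the last display contributes at most $C(1+\sqrt r)T=o(\log N)$. Its martingale part has quadratic variation at most $CT/N$. The exponential martingale inequality yields, for large $N$,
$$
P_{\bar x}\Big(\sup_{t\le\tau}M_tD_t>N^{-\alpha}\Big)\le\exp\big(-cN(\log N)^2/T\big).
$$
This is superexponentially small at speed $NT$. Outside this event, (4.4) shows that $\int_0^TI(\rho_t)\,\mathrm dt\ge rT$ implies $\log\mathcal E_\tau\ge NT(r/(4\theta)-o(1))$. Since $E_{\bar x}\mathcal E_\tau\le1$, Markov's inequality proves (4.3). ∎

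*Proof of the positive statements in Theorem 4.1.* Lemma 4.2 gives all the lower bounds. By convexity, $\bar\rho_T\in\mathcal A$ implies $\int_0^TI(\rho_t)\,\mathrm dt\ge T\inf_{\mathcal A}I$. So the upper bounds follow from (4.3) or its annealed version.

For $\theta\ge1/2$ we have $\beta=0$. Markov's inequality then gives these estimates from (3.3) and from Corollary 3.3 with $S_N=0$. For $d=1$, use Corollary 3.3 with the functions of Lemma 4.3, for which $F_{S_N}\ge I-o(1)$ uniformly. For part (c), use Lemma 4.4. ∎

## 5 Long-time behaviour below the critical noise level

Given $(T_N)$ and $P\in\{\mathbb P,P_{\bar x}\}$, define the local rate
$$
\overline{\mathcal I}(\rho)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\Big(-\frac1{NT}\log P\big(\mathsf W_1(\bar\rho_T,\rho)<\delta\big)\Big).
$$
Define $\underline{\mathcal I}$ in the same way with $\liminf$. Both functions are lower semicontinuous. If (1.2) holds, both equal $I/(4\theta)$.

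**Theorem 5.1** (Subcritical rates). *Let $0<\theta<1/2$. There is a deterministic sequence $T_N^*\to\infty$ with the following property. Consider either of these settings:*

- *$P=\mathbb P$, any $T_N\to\infty$, and $p=d$;*
- *$P=P_{\bar x}$ for almost every sample, any $T_N\ge T_N^*$, and $p=d-1$.*

*Then, for every $z\in\mathbb R^d$,*
$$
\underline{\mathcal I}(\delta_z)=\overline{\mathcal I}(\delta_z)=\iota(z):=\frac{I(\delta_z)-\beta^2p\sigma}{4\theta}=\frac{|\nabla V(z)|^2+(d-p)\sigma}{4\theta}+(1-\theta)p\sigma .
$$
*Moreover, for every $\rho\in\mathcal P_2$,*
$$
(1-\theta)I(\rho)\le\underline{\mathcal I}(\rho)\le\overline{\mathcal I}(\rho)\le\min\Big\{\frac{I(\rho)}{4\theta},\ \int\iota\,\mathrm d\rho\Big\}.\tag{5.1}
$$

If $p\ge1$, then $\iota(z)<I(\delta_z)/(4\theta)$, which proves the negative statements in Theorem 4.1. The ratio $\iota(z)/I(\delta_z)$ is then not constant, so no other multiple of $I$ is a rate function either.

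The failure is not confined to singular measures. By (5.1), $\overline{\mathcal I}<I/(4\theta)$ on a $\mathsf W_2$-neighbourhood of each Dirac mass, and such a neighbourhood contains smooth positive densities.

### 5.1 The upper bound at Dirac masses

**Lemma 5.2.** *In both settings of Theorem 5.1, $\underline{\mathcal I}(\delta_z)\ge\iota(z)$ for all $z$.*

*Proof.* For $R\in\mathbb N$, choose a nonnegative $f\in C_c^3$ that agrees with $V$ on $\{|x|\le R\}$. We treat all $|z|<R$ with this one function, so only countably many null sets arise. Write $w=\mathsf W_1(\rho_{\bar x},\delta_z)=N^{-1}\sum_i|x_i-z|$.

In the annealed setting take $S=\sum_if(x_i)\le CN$. Then
$$
\langle\phi+h_S,v\rangle=\int\big(\nabla\cdot v-\nabla(V-f)\cdot v\big)\,\mathrm d\rho_{\bar x}=\operatorname{tr}\nabla v(z)+O(w\|v\|).
$$

In the quenched setting take
$$
S=\sum_if(x_i)-2\sum_{j\le N/2}\ell(s_j),\qquad s_j=|x_{2j}-x_{2j-1}| .
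$$
Since $\mu$ is bounded, the law of large numbers gives $S(\bar x)=O(N)$. With $n_j=(x_{2j}-x_{2j-1})/s_j$,
$$
\ell'(s_j)\,n_j\cdot\big(v(x_{2j})-v(x_{2j-1})\big)=n_j\cdot\nabla v(z)n_j+O\big((|x_{2j}-z|+|x_{2j-1}-z|)\|v\|\big).
$$
If both points lie within $1/4$ of $z$, this is Taylor's formula. Otherwise it holds because $s\ell'(s)$ is bounded. Let $\Pi$ be the average of the matrices $n_jn_j^\top$. Then
$$
\langle\phi+h_S,v\rangle=\operatorname{tr}\big((\mathrm{Id}-\Pi)\nabla v(z)\big)+O\big((w+N^{-1})\|v\|\big).
$$
As $\Pi\ge0$ and $\operatorname{tr}\Pi=1$, we have $|\mathrm{Id}-\Pi|_F^2\le d-1$.

In both settings we have thus shown that $\|\phi+h_S\|\le\sqrt{p\sigma}+C(w+N^{-1})$. Also, $S\ge0$, and $|\Delta_kS|\le C$ by (3.4). Since $\|h_S\|\le C$ and $\beta<1$, we have $F_S\ge-C$. By (2.1), $\|\phi-\xi_z\|\le Cw$. Considering $w\le1$ and $w>1$ separately, we conclude that on all of $\mathcal D_N$
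$$
F_S\ge4\theta\,\iota(z)-C(w+N^{-1}).
$$
The time average of $\mathsf W_1(\rho_t,\delta_z)$ equals $\mathsf W_1(\bar\rho_T,\delta_z)$. The claim now follows from Markov's inequality, with (3.2) in the annealed setting and Corollary 3.3 in the quenched setting. ∎

### 5.2 Unstable clusters

We first define $T_N^*$. For $d=1$ take $T_N^*=N$. For $d\ge2$ let
$$
K_N=\{\bar x:\ |x_i|\le N\text{ for all }i,\ \ |x_i-x_j|\ge N^{-2}\text{ for all }i\ne j\}.
$$
We have $\mu^{\otimes N}(K_N^c)\le CN^{-2}$, so almost every sample eventually lies in $K_N$.

Since $\mathcal D_N$ is connected for $d\ge2$, there is a smooth connected open set $O_N$ with $K_N\subset O_N\Subset\mathcal D_N$. The generator has $C^2$ coefficients, and it is uniformly elliptic on $O_N$ because $\hat\kappa>0$. Hence the process killed on leaving $O_N$ has a continuous, strictly positive transition density [11, Chapter 3]. Let $q_N>0$ be the minimum of this density over $K_N\times K_N$ at time one. Set
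$$
R_N=\sup_{\bar x\in O_N}|\bar x|,\qquad T_N^*=N(1+R_N)+|\log q_N| .
$$

**Lemma 5.3.** *In both settings of Theorem 5.1, if $p\ge1$, then $\overline{\mathcal I}(\rho)\le\int\iota\,\mathrm d\rho$ for all $\rho\in\mathcal P_2$.*

*Proof.* Measures of the form $\rho=\int_0^1\delta_{\gamma(s)}\mathrm ds$, with $\gamma$ a Lipschitz curve, are dense in $(\mathcal P_2,\mathsf W_2)$. The right side of the claim is $\mathsf W_2$-continuous and $\overline{\mathcal I}$ is lower semicontinuous. So it suffices to treat such measures. Put $n=\lceil T\rceil$ and $z_m=\gamma(m/n)$.

*Step 1: the tilt.* Let $a=\beta\sigma$ and $\eta\in(0,1)$. Let $B$ be the diagonal matrix with $d-p$ entries $-\eta$ followed by $p$ entries $a$. The field $v=-\sigma^{-1}B\nabla\kappa\in\mathcal H$ satisfies
$$
v(0)=0,\qquad\nabla v(0)=B,\qquad\|v\|^2=\sigma^{-1}\operatorname{tr}B^2 .
$$
Consequently,
$$
\frac{\operatorname{tr}B}{2\theta}-\frac{\|v\|^2}{4\theta}-pa=\frac{\beta^2p\sigma}{4\theta}+O(\eta).\tag{5.2}
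$$
We work under $Q^u$, where $u_t=v(\cdot-z_m)$ for $t\in[m,m+1)$. This measure does not depend on the particles.

*Step 2: a good event for the noise.* Fix $\delta\in(0,1)$ with $2\delta<\min\{1-e^{-\eta},e^a-1\}$. Write $\square_r=[-r,r]^d$ and $f_{m,s}(x)=\psi_{m,m+s}(z_m+x)-z_m$. Let $G_m$ be the event that $\int_m^{m+1}\langle u_t,\mathrm dZ_t\rangle\le\|v\|^2+\delta$ and that, for all $x\in\square_{2r}$ and $s\in[0,1]$,
$$
|f_{m,s}(x)|\le\delta,\qquad|f_{m,1}(x)-e^Bx|_\infty\le\delta r,
$$
$$
\|Df_{m,1}(x)\|_{\infty\to\infty}\le e^{a+\delta},\qquad\log\det Df_{m,1}(x)\ge\operatorname{tr}B-\delta .
$$
Fix $r\in(0,\delta)$ so small that these inequalities are strict for the deterministic flow of $v$.

The events $G_m$ are independent. By translation invariance they have a common probability, which does not depend on $n$. This probability tends to one as $\varepsilon\to0$. To see this, apply the flow theorem with $\varepsilon\in[-1,1]$ as an additional constant coordinate; it shows that the flow depends continuously on $\varepsilon$ in $C^1_{\rm loc}$, uniformly in $s$. Thus $G=\bigcap_{m<n}G_m$ satisfies $Q^u(G)\ge2^{-n}$ for large $N$.

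*Step 3: points that follow the curve.* Define the random set
$$
\Sigma=\{x:\ \psi_m(x)-z_m\in\square_{2r}\text{ for }0\le m\le n\}.
$$
Write points as $(y,w)\in\mathbb R^{d-p}\times\mathbb R^p$. We claim that on $G$, for large $n$ and every $y\in[-r,r]^{d-p}$,
$$
\operatorname{Leb}_p\{w:\ z_0+(y,w)\in\Sigma\}\ge(2r)^pe^{-p(a+\delta)n}.\tag{5.3}
$$

For large $n$ we have $|z_{m+1}-z_m|\le\delta r$. The position relative to $z_m$ then evolves by a map $x\mapsto e^Bx+b_m(x)$, where $b_m$ is continuous and $|b_m|_\infty\le2\delta r$ on $\square_{2r}$. On sequences $(y_m,w_m)_{m=0}^n\in(\square_r)^{n+1}$, consider the map
$$
y_0'=y,\qquad y'_{m+1}=e^{-\eta}y_m+b_m^y(y_m,w_m),
$$
$$
w_n'=0,\qquad w_m'=e^{-a}\big(w_{m+1}-b_m^w(y_m,w_m)\big).
$$
By the choice of $\delta$, it sends $(\square_r)^{n+1}$ into itself. Brouwer's theorem provides a fixed point, which is an orbit that stays in $\square_r$.

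Each step of the dynamics is $e^{a+\delta}$-Lipschitz on $\square_{2r}$ in the maximum norm. So every orbit starting within $re^{-(a+\delta)n}$ of this one stays in $\square_{2r}$. This proves (5.3).

*Step 4: the change of measure.* Suppose that $G$ occurs and $\bar x\in\Sigma^N$. Then the event
$$
E_n=\{|X^i_t-\gamma(t/n)|\le2\delta\text{ for all }i\text{ and all }t\le n\}
$$
occurs. By (2.1), $I(\rho_t)\le I(\delta_{\gamma(t/n)})+C\delta$. The chain rule gives $\log J_n(x_i)\ge n(\operatorname{tr}B-\delta)-C$ for each $i$. Averaging Lemma 3.1(a) over the particles, we find
$$
\int_0^n\langle\phi_t,\mathrm dZ_t\rangle\ge n(\operatorname{tr}B-\delta)-C-Cn/N .
$$
By (2.3), for large $N$,
$$
\frac1{Nn}\log\frac{\mathrm dP_{\bar x}}{\mathrm dQ^u}\ge\frac{\operatorname{tr}B}{2\theta}-\frac{\|v\|^2}{4\theta}-\frac1{4\theta}\int I(\delta_z)\,\rho(\mathrm dz)-C\delta .
$$
Together with (5.2), this gives for every $\bar x$
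$$
P_{\bar x}(E_n)\ge Q^u\big(G\cap\{\bar x\in\Sigma^N\}\big)\exp\Big(-Nn\Big[\int\iota\,\mathrm d\rho-pa+C(\delta+\eta)\Big]\Big).\tag{5.4}
$$
Here $C$ does not depend on $\delta$, $\eta$ or $r$.

*Step 5: the initial positions.* In the annealed setting $p=d$. By (5.3) and the positivity of $\mu$, we have $\mu(\Sigma)\ge ce^{-d(a+\delta)n}$ on $G$. Integrating (5.4) and using Fubini's theorem gives
$$
\mathbb P(E_n)\ge\exp\Big(-Nn\Big[\int\iota\,\mathrm d\rho+C(\delta+\eta)+o(1)\Big]\Big).\tag{5.5}
$$
On $E_n$ we have $\mathsf W_1(\bar\rho_T,\rho)\le2\delta+o(1)$.

In the quenched setting $p=d-1\ge1$, so $y$ is a scalar. Choose $N$ subintervals of $[-r,r]$ of length $r/N$, separated by gaps of length $r/N$. Restrict the $y$-coordinate of the $i$-th particle to the $i$-th subinterval. For large $N$, (5.3) gives on $G$
$$
\operatorname{Leb}(\Sigma^N\cap K_N)\ge(c/N)^Ne^{-Np(a+\delta)n}.
$$
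For $\bar x\in K_N$, let the system stay in $O_N$ until time one and then realise $E_n$. By the Markov property, this has probability at least $q_N\int_{K_N}P_{\bar x'}(E_n)\,\mathrm d\bar x'$.

Since $T\ge T_N^*$, both $|\log q_N|$ and $N\log N$ are $o(NT)$. By (5.4), this probability therefore satisfies the lower bound in (5.5). On the same event,
$$
\mathsf W_1(\bar\rho_T,\rho)\le2\delta+C(1+R_N)/T=2\delta+o(1).
$$
In both settings, letting $\delta\to0$ and then $\eta\to0$ completes the proof. ∎

*Proof of Theorem 5.1.* If $p=0$, the claims follow from the positive part of Theorem 4.1(b) and the convexity of $I$. Let $p\ge1$. The first inequality in (5.1) follows from (3.3), or from Corollary 3.3 with $S_N=0$, because $I$ is convex and continuous. Lemmas 4.2 and 5.3 give the last inequality. Lemmas 5.2 and 5.3 give the rate at Dirac masses. ∎

The threshold also has a consequence for the original sampler $\theta=1$. In [20], the initial empirical measures are only required to converge weakly. Under that requirement alone, the order of limits cannot be dropped.

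**Corollary 5.4** (Repeated particles). *Let $\theta=1$, $d\ge2$ and $n\in\mathbb N$. Start $N=nM$ particles by placing $n$ copies at each of $x_1,\dots,x_M$. For almost every sample, the initial empirical measures converge to $\mu$, but (1.2) holds along all joint limits $M,T\to\infty$ if and only if $n\le2$.*

*Proof.* By (2.2), coinciding particles stay together. The $M$ groups solve (2.2) with noise level $1/n$, because $2/N=2(1/n)/M$. The speed $MT$ with rate $nI/4$ is the same as the speed $NT$ with rate $I/4$. Now apply Theorem 4.1(b). ∎

## 6 Tails of the Stein-Fisher information and deterministic SVGD

**Theorem 6.1.** *Let $\theta\ge0$. For all $N\in\mathbb N$ and $T,r>0$,*
$$
\mathbb P\big(I(\bar\rho_T)\ge r\big)\le\mathbb P\Big(\frac1T\int_0^TI(\rho_t)\,\mathrm dt\ge r\Big)\le C_0^N\,e^{C_*T}\,e^{-c(\theta)rNT}.\tag{6.1}
$$
*If $0<r<d\sigma$, then along every $T=T_N\to\infty$,*
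$$
\lim_{N\to\infty}\frac1{NT}\log\mathbb P\Big(\frac1T\int_0^TI(\rho_t)\,\mathrm dt\ge r\Big)=-c(\theta)\,r .\tag{6.2}
$$

*Proof.* Inequality (6.1) follows from convexity, (3.3) and Markov's inequality. For (6.2), it suffices to show that for every $s<d\sigma$ and every $T_N\to\infty$,
$$
\liminf_{N\to\infty}\frac1{NT}\log\mathbb P\Big(\frac1T\int_0^TI(\rho_t)\,\mathrm dt\ge s\Big)\ge-c(\theta)\,d\sigma .\tag{6.3}
$$
Indeed, since $I\ge0$, we can apply (6.3) on the shorter horizon $rT/s$, where $r<s$, and then let $s\uparrow d\sigma$.

Let $\theta>0$. We have $I(\delta_{z_*})=d\sigma$. By Theorems 4.1(a) and 5.1, the annealed local rate at $\delta_{z_*}$ is $c(\theta)d\sigma$. So (6.3) follows from the continuity and convexity of $I$.

Let $\theta=0$. Put $R_t=\max_i|X^i_t-X^1_t|$ and $w_t=|\nabla V(X^1_t)|$, and fix a small $\delta\in(0,1)$. As long as $w_t\le1$ and $R_t\le\delta$, (2.1) gives
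$$
\|\phi_t-\xi_{X^1_t}\|\le CR_t,\qquad\|\phi_t\|\le C .
$$
The field $\xi_x$ has value $-\nabla V(x)$ and derivative $\sigma\,\mathrm{Id}$ at $x$. Hence $\|\nabla\phi_t-\sigma\,\mathrm{Id}\|\le C_2\delta$ on the ball of radius $R_t$ around $X^1_t$. It follows that
$$
R_t\le R_0e^{(\sigma+C_2\delta)t},\qquad\frac{\mathrm d}{\mathrm dt}V(X^1_t)\le-w_t^2+Cw_tR_t\le CR_t^2 .
$$

Suppose that
$$
|x_1-z_*|\le\delta,\qquad R_0\le\tfrac12\delta\,e^{-(\sigma+C_2\delta)T}.\tag{6.4}
$$
For $t\le T$, these estimates give $R_t\le\delta/2$, $\int_0^tR_s^2\,\mathrm ds\le C\delta^2$ and $w_t^2\le2LV(X^1_t)\le C\delta^2$. For small $\delta$, a continuity argument shows that they persist up to time $T$. Therefore $I(\rho_t)\ge d\sigma-C\delta$ on $[0,T]$.

The event (6.4) has probability at least $c_\delta^N\exp(-Nd(\sigma+C_2\delta)T)$ for some $c_\delta>0$. Letting $\delta\to0$ proves (6.3). ∎

## 7 Conclusion and outlook

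For $\theta\ge1/2$, the Stein-Fisher information governs the large deviations of the ergodic average along every joint limit. Below this level, unstable clusters make some errors more likely than the iterated limit predicts. For fixed initial data this mechanism requires at least two dimensions. For the tail event in (6.2), removing the noise from the sampler $\theta=1$ improves the exponent by exactly a factor of four.

Three questions remain open.

- For $\theta<1/2$ and $p\ge1$, we have determined the rate at Dirac masses and bounded it elsewhere by (5.1). We have not proved a full large-deviation principle in this regime.
- For $\theta<1/2$ and $d\ge2$, we have not located the quenched crossover between $\log N$ and $T_N^*$.
- Our proofs need a differentiable flow. They do not cover rough kernels such as the Laplace kernel, which the formal framework of [20] allows.

## Appendix A. Proofs for Section 3

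*Proof of Lemma 3.1.* Both normalisations follow from the change of variables formula.

(a) The linearised equation and Itô's formula give
$$
\mathrm d\log\det D\psi_t=(\nabla\cdot\mathrm dZ_t)(\psi_t)-\frac{\varepsilon^2}2\sum_n\operatorname{tr}\big[(\nabla e_n(\psi_t))^2\big]\mathrm dt .
$$
Differentiating the identity $\sum_ne_n(x)e_n(y)^\top=\kappa(x-y)\mathrm{Id}$ shows that the last sum equals $d\sigma$. Also,
$$
\mathrm dV(\psi_t)=\nabla V(\psi_t)\cdot\mathrm dZ_t(\psi_t)+\frac{\varepsilon^2}2\Delta V(\psi_t)\,\mathrm dt .
$$
Subtracting and using $\varepsilon^2/2=\theta/N$ proves (a).

(b) The drift is $C^2$ with compact support, so the flow theorem applies. The noise fields $\bar x\mapsto(e_n(x_i))_i$ have block-diagonal derivatives. Their contribution to $\log\mathcal J$ is therefore the sum over the particles of their contributions in (a).

For the drift, we must also differentiate the dependence of $u$ on $\bar x$. In $\phi_{\bar x}(x_i)$, the summand with $j=i$ is $-\nabla V(x_i)/N$, whose divergence is $-\Delta V(x_i)/N$. With $\bar x$ frozen, the same summand contributes $d\sigma/N$ to $(\nabla\cdot\phi_{\bar x})(x_i)$. Hence, as in the proof of [2, Theorem 1],
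$$
\sum_i\nabla_i\cdot\big[\phi_{\bar x}(x_i)\big]=\sum_i(\nabla\cdot\phi_{\bar x})(x_i)-\int\Lambda\,\mathrm d\rho_{\bar x}.
$$
Since $\nabla\kappa(0)=0$, the product rule similarly gives
$$
\sum_i\nabla_i\cdot\big[h_S(\bar x)(x_i)\big]=\sum_i\big(\nabla\cdot h_S(\bar x)\big)(x_i)+\Delta_kS(\bar x).
$$
Thus, as long as $\bar X_t\in K$,
$$
\mathrm d\log\mathcal J=\sum_i\langle\xi_{X^i_t},\mathrm dZ_t\rangle-\theta\int\Lambda\,\mathrm d\rho_t\,\mathrm dt+\beta\Big(\Delta_kS-\int\Lambda\,\mathrm d\rho_t\Big)\mathrm dt .
$$
Since $\sum_i\xi_{X^i_t}=N\phi_t$, this is the claim. ∎
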